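# Constructing Belief Networks From Non-Null Data With the Optimal Number of Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how much data is needed to construct the structure of a belief network when the null cases, in which all variables are normal, are not recorded. Peng, Zhou and Cho proved that such data may lead the K2 algorithm to link independent roots, and they proposed remedies that need to know either the roots or the proportion of null cases. We first show that K2 eventually links every pair of roots, and that any fixed error in the supplied proportion has the same effect. We then give a method that needs neither kind of knowledge. It applies to general networks of multi-valued variables, and its guarantee does not deteriorate as the proportion of null cases approaches one. Given the node order, and with the numbers of parents and values bounded, the method runs in polynomial time and its sample size matches a lower bound up to a constant factor. The cost of losing the null cases is an additive term that does not depend on the number of variables.

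## 1 Introduction

Case databases in diagnostic applications usually contain only cases in which something is abnormal. Peng, Zhou and Cho [11] studied the effect of this on the K2 algorithm of Cooper and Herskovits [4]. Their main result (Theorems 2 and 3 of [11]) concerns the ratio of the K2 scores with and without a link between two independent roots. This ratio is $R<1$ for a large ideal database, and it rises to some $\hat R>R$ when null cases are removed. A false link therefore becomes possible. Their two remedies require the roots or the null probability $p_\emptyset$ in advance, and are supported by experiments. They also showed that extended Hebbian learning is unaffected by null cases, but that method is confined to binary noisy-or networks and is given no bound on the number of cases.

Related problems have been studied in several fields. For ideal data and a known node order, Wocjan, Janzing and Beth [15] construct networks with at most $d$ parents per node from marginals of $2d+1$ variables. Lower bounds of order $\ln n$ for $n$ variables are also known [9]. In capture-recapture statistics, the unobserved all-zero cell is estimated from log-linear models [7] or by averaging over graphical models [10]. Finite-sample guarantees for that cell are available when an identifying assumption is specified beforehand [5,6]. In truncated statistics, Fotakis, Kalavasis and Tzamos [8] and Chauhan and Panageas [3] allow much more general truncation, but for independent Boolean variables. Qiu, Montagna, Huang and Locatello [12] identify causal graphs from truncated data in continuous additive noise models, using derivatives of the density. To our knowledge, no finite-sample guarantee has been given for constructing an unknown discrete network from non-null data.

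The difficulty is circular. The structure cannot be learned in the usual way without $p_\emptyset$, and $p_\emptyset$ cannot be estimated without some knowledge of the structure. How many cases does it take to break this circle? We show that, for bounded numbers of parents and values, the number of non-null cases necessary and sufficient for exact construction with error probability $\delta$ is of order

$$\frac{\ln n}{\gamma}+\frac{\ln(1/\delta)}{\kappa\gamma}. \tag{1}$$

Here $\gamma$ measures the weakest link, and $\kappa$ measures how much the non-null cases reveal about the missing ones. The bound holds uniformly over $0\le p_\emptyset<1$, and the probability tables may contain zeros. If no single variable is abnormal in too large a share of the recorded cases, then $\kappa\ge1/4$, and (1) is no more than what is needed when $p_\emptyset$ is known.

Section 2 introduces the model and the two quantities. Section 3 sharpens the analysis of K2 and presents the new method. Section 4 gives the lower bound, and Section 5 concludes. The longer proofs are in the appendix.

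## 2 Background

### 2.1 Belief Networks and Non-Null Data

The variables $v_1,\dots,v_n$ take values in $\{0,\dots,r-1\}$, where $r\ge2$ and 0 means normal. As in [4,11], the node order is given, so the parent set $\pi_i$ is contained in $[i-1]=\{1,\dots,i-1\}$. We assume $|\pi_i|\le d$ for a given $d\ge1$. We write $v_S$ for the variables indexed by $S$. The condition $v_S=\mathbf 0$ is vacuous when $S$ is empty.

Let $P$ be the distribution of the network, with $p_\emptyset=P(\mathbf 0)<1$, and put

$$\beta=\frac{p_\emptyset}{1-p_\emptyset},\qquad \theta=\arctan\sqrt\beta\in[0,\pi/2).$$

The database $\hat\Gamma$ consists of $N$ independent cases from $\hat P=P(\,\cdot\mid V\ne\mathbf 0)$. If a database retains some of its null cases, we discard them. For $b\ge0$, let $\mu_b$ be the measure obtained from $\hat P$ by putting mass $b$ on the null case. Thus $\mu_\beta=P/(1-p_\emptyset)$.

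By a *noisy-or network* we mean the binary model of [11], with root priors and causal strengths $c_{ji}$ in $(0,1)$. Each non-root obeys $P(v_i=1\mid v_{\pi_i})=1-\prod_{j\in\pi_i}(1-c_{ji}v_j)$.

For binary variables, K2 uses the score

$$g(i,S)=\prod_x\frac{N_{x0}!\,N_{x1}!}{(N_{x0}+N_{x1}+1)!},$$

where $N_{xy}$ counts the cases with $v_S=x$ and $v_i=y$. It greedily adds predecessors to $S$ for as long as some addition increases the score.

### 2.2 The Two Measures of Difficulty

**The gap.** Let $\nu$ be a nonnegative measure on cases and let $S,T\subseteq[i-1]$. For each value $x$ of $v_S$, form the matrix

$$B_x(y,z)=\sqrt{\nu(v_S=x,\ v_{T\setminus S}=y,\ v_i=z)}.$$

With $\|\cdot\|$ the Frobenius norm and $\sigma$ the largest singular value, define

$$D_\nu(i,S,T)^2=\sum_x\left(\|B_x\|^2-\sigma(B_x)^2\right). \tag{2}$$

By the Eckart–Young theorem, $D_\nu$ is the Euclidean distance from the array $(B_x)$ to the set of arrays whose matrices all have rank at most one. It is thus a Hellinger-type measure of dependence, which vanishes exactly when $v_i$ and $v_T$ are independent given $v_S$. The *gap* of the network is

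$$\gamma(P)=\min\{D_{\mu_\beta}(i,S,\pi_i)^2:\ i\le n,\ S\subseteq[i-1],\ |S|\le d,\ \pi_i\not\subseteq S\}.$$

It is infinite when there are no links. Because $\mu_\beta$ is used in place of $P$, dependence is measured per recorded case.

**The recapture index.** Let $F$ be the index of the first abnormal variable of a case. Put $f_i=\hat P(F=i)$ and $s_i=\hat P(F\ge i)$, with $s_{n+1}=0$. Let $\lambda_i$ be the table entry for the probability that $v_i\ne0$ when $v_{\pi_i}=\mathbf 0$. The event that all predecessors of $v_i$ are normal has $\mu_\beta$-mass $s_i+\beta$. Hence

$$f_i=\lambda_i(s_i+\beta),\qquad\text{or equivalently}\qquad(1-\lambda_i)f_i=\lambda_i(s_{i+1}+\beta). \tag{3}$$

Once an abnormal variable has occurred, a case is certain to be recorded, so its later variables follow their tables without distortion. A similar observation underlies the notion of fatness in [8]. Such cases carry information on $\lambda_i$, and hence on $\beta$ through Eq. (3). Define

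$$e_i(U)=\hat P(F<i,\ v_U=\mathbf 0),\qquad e_i=\min_{T\subseteq[i-1],\,|T|\le d}e_i(\pi_i\cup T).$$

The set $T$ stands for the parents proposed by a rival structure. Call an index $m$ *admissible* if $s_m>0$ and $s_m\ge\min(1,\beta)$. The index 1 is always admissible. The *recapture index* is

$$\kappa(P)=\min_{m\text{ admissible}}\ \frac1{s_m}\sum_{i\ge m}f_ie_i. \tag{4}$$

When $p_\emptyset\ge1/2$, this is simply $\sum_if_ie_i$.

### 2.3 Summary

For $0<\gamma,\kappa\le1$, let $\mathcal N(\gamma,\kappa)$ be the class of networks with $\gamma(P)\ge\gamma$ and $\kappa(P)\ge\kappa$. The next lemma describes two situations covered by these conditions. The first can be checked without knowing the structure.

**Lemma 1:** (a) If $\hat P(v_i\ne0)\le1/(8d+2)$ for all $i$, then $\kappa(P)\ge1/4$.

(b) A noisy-or network with at least $d+2$ roots has $\gamma(P)>0$ and $\kappa(P)>0$.

**Proof:** (a) Put $\varphi=1/(8d+2)$. A union bound gives $e_i\ge1-s_i-2d\varphi$. Since $s_i$ is nonincreasing and $f_i\le\varphi$,

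$$\frac1{s_m}\sum_{i\ge m}f_is_i\le\sum_if_is_i=\frac{1+\sum_if_i^2}2\le\frac{1+\varphi}2.$$

So $\kappa(P)\ge1/2-(2d+1/2)\varphi=1/4$.

(b) Let $j\in\pi_i\setminus S$ and take a directed path from a root to $v_j$. Consider the instantiation of $v_1,\dots,v_{i-1}$ in which exactly the path nodes are abnormal, and the one obtained from it by setting $v_j=0$. Both have positive probability and they agree on $S$, but they give different probabilities to $v_i=1$. Hence $D_{\mu_\beta}(i,S,\pi_i)>0$.

Now let $v_i$ be the last root. Then $f_i>0$. Also $e_i>0$, because any $T$ of size at most $d$ misses an earlier root. The first abnormal variable is always a root, so every admissible $m$ is at most $i$. □

## 3 Learning With Non-Null Case Data

We first settle what K2 does with a large database. To include the remedy in Eq. (11) of [11], we let K2 run on $\hat\Gamma$ together with $\lfloor bN\rfloor$ artificial null cases. The unmodified algorithm corresponds to $b=0$.

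**Theorem 1:** Fix $b\ge0$. Each of the following holds with probability one for all sufficiently large $N$.

(a) For a noisy-or network with $\beta\ne b$, K2 links every pair of roots.

(b) For any DAG on binary variables and Lebesgue-almost every choice of its tables, K2 returns the complete DAG.

**Proof:** By Stirling's formula and the strong law of large numbers, for $S\subseteq[i-1]$ and $j\in[i-1]\setminus S$,

$$\frac1N\ln\frac{g(i,S\cup\{j\})}{g(i,S)}\longrightarrow(1+b)\,I(v_i;v_j\mid v_S),$$

where the mutual information refers to $\mu_b/(1+b)$. Put $u_{xy}=\mu_b(v_S=\mathbf 0,v_j=x,v_i=y)$. The limit is positive if $\Delta=u_{00}u_{11}-u_{01}u_{10}\ne0$. If this holds for all of the finitely many $S$ not containing $j$, then eventually K2 cannot stop before selecting $j$.

In (a), let $v_j$ and $v_i$ be roots. Under $P$, the root $v_i$ is independent of its predecessors, so $\Delta$ would vanish at $b=\beta$. Hence $\Delta=(b-\beta)u_{11}$. This is nonzero because the case with only $v_j$ and $v_i$ abnormal has positive probability.

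In (b), $(1-p_\emptyset)^2\Delta$ is a polynomial in the table entries. By the preceding calculation, it is nonzero when the variables are independent with a common prior chosen so that $\beta\ne b$. It is therefore nonzero almost everywhere. □

Thus $\hat R$ grows exponentially with $N$. The two networks of [11] have 45 and 66 pairs of roots, close to the 44 and 59 extra links observed there for large $p_\emptyset$. The reported tolerance to a 20% error in $\beta$ must disappear as the database grows.

Our method builds one structure for each of several guesses of $\beta$, and then compares the guesses two at a time. If one of the two structures is correct, their union contains all true parents. We show that this is enough to decide which guess is better.

Fix sets $U_i\subseteq[i-1]$, an index $m$, and a number $b>0$. Call $i$ *open* in a case $X$ if $i\ge m$, $F(X)<i$ and $X_{U_i}=\mathbf 0$. Let $J(X)$ be the first open $i$ with $X_i\ne0$, or $\infty$ if there is none. For two independent non-null cases $X$ and $Y$, put

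$$Z=\mathbf 1\{F(Y)\text{ is open in }X,\ F(Y)<J(X)\}-\mathbf 1\{J(X)<F(Y)\}-b\,\mathbf 1\{J(X)<\infty\}. \tag{5}$$

Comparing first captures with recaptures is the idea of Schnabel's census [13]. The statistic (5) is designed to allow dependent variables and to have a variance controlled independently of $n$ and $p_\emptyset$.

**Lemma 2:** Suppose $\pi_i\subseteq U_i$ and $|U_i\setminus\pi_i|\le d$ for all $i$. Suppose $m$ is admissible, $s_{m+1}\le21b$, and $\kappa(P)\ge\kappa>0$. Let $\psi=\arctan\sqrt b$. Then $EZ=a(\beta-b)$ for some $a>0$, and

$$(EZ)^2\ge\frac{\kappa}{252}\,\sin^2(\theta-\psi)\,E[Z^2].$$

The ratio $\beta$ is unbounded, but the next lemma shows that a short list of guesses is enough.

**Lemma 3:** Let $\nu$ be any distribution on non-null cases, and let $\nu_b$ be $\nu$ with mass $b$ added at the null case. For all $b,b'\ge0$,

$$|D_{\nu_b}(i,S,T)-D_{\nu_{b'}}(i,S,T)|\le2\,\bigl|\arctan\sqrt b-\arctan\sqrt{b'}\bigr|.$$

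The method takes $d$, $\gamma$ and $\delta$ as inputs. It does not need $\kappa$, $p_\emptyset$ or the roots. Put

$$L=\lceil30/\sqrt\gamma\rceil,\qquad\eta=\frac{\pi}{2L},\qquad t=\lceil\log_2(22/\delta)\rceil,\qquad M=\lfloor N/(4t)\rfloor.$$

Let $\tilde P$ be the empirical distribution of the first $\lceil N/2\rceil$ cases, and let $\tilde s_m=\tilde P(F\ge m)$. From the remaining cases, form $t$ disjoint blocks of $M$ disjoint pairs each.

1. **Construct the candidates.** For $k=0,\dots,L-1$, let $\tilde\mu_k$ be $\tilde P$ with mass $\tan^2(k\eta)$ added at the null case. For each $i$, let $\pi_i^k$ be a smallest $S\subseteq[i-1]$ with $|S|\le d$ such that $D_{\tilde\mu_k}(i,S,T)\le\sqrt\gamma/2$ for all $T\subseteq[i-1]$ with $|T|\le d$. If there is no such $S$, put $\pi_i^k=\emptyset$.

2. **Compare the candidates.** For each $k,l$ with $l\ge k+4$, put $\psi=(k+l)\eta/2$, $b=\tan^2\psi$ and $U_i=\pi_i^k\cup\pi_i^l$. Let $m$ be the largest index with $\tilde s_m\ge16\psi^2$, or 1 if there is none. Sum $Z$ over each block. Candidate $l$ wins if more than half of the sums are positive. Otherwise $k$ wins.

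3. **Select.** Return the structure $(\pi_i^k)$ of any candidate that loses no comparison. If there is none, report failure.

The search in Step 1 follows [15]. Selection by pairwise tests is in the manner of Le Cam and Birgé [2], and the vote over blocks is the usual median-of-means device.

**Theorem 2:** There is an absolute constant $C$ such that, for every network in $\mathcal N(\gamma,\kappa)$ and every $0<\delta\le1/8$, the method returns exactly the true structure with probability at least $1-\delta$ whenever

$$N\ge C\left(\frac{r^{2d+1}+d\ln n}{\gamma}+\frac{\ln(1/\delta)}{\kappa\gamma}\right). \tag{6}$$

On the same event, the selected $k$ satisfies $|\sin^2(k\eta)-p_\emptyset|\le\sqrt\gamma/4$. For fixed $d$ and $r$, the method uses $O(N(n^{2d+1}+n/\gamma))$ operations, where a singular value of a matrix of bounded size counts as one operation.

Lemmas 2 and 3 and Theorem 2 are proved in the appendix.

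If no lower bound on the gap is available, one can run the method with $\gamma=N^{-1/2}$ and $\delta=N^{-2}$. Condition (6) then holds for large $N$ whenever $\gamma(P)$ and $\kappa(P)$ are positive. By the Borel–Cantelli lemma, the output is almost surely correct for all large $N$. This applies to every network in Lemma 1(b), whereas K2 eventually links all the roots of each such network.

## 4 The Cost of Excluding Null Cases

We now show that both terms of (1) are necessary. The first step applies to any network with $\beta>0$. It changes the proportion of null cases while changing the non-null data as little as Eq. (4) suggests. We write KL for the Kullback–Leibler divergence.

**Lemma 4:** Let $\beta,\beta'>0$ and $\pi_i\subseteq U_i\subseteq[i-1]$. Define a network $Q$ with parent sets $U_i$ as follows. If $v_{U_i}\ne\mathbf 0$, then $v_i$ follows its table in $P$. If $v_{U_i}=\mathbf 0$, then $v_i$ is abnormal with probability $\lambda_i'=f_i/(s_i+\beta')$, and its abnormal values keep the proportions they have in $P$. Then $Q$ has null ratio $\beta'$, the index $F$ has the same distribution under $\hat Q$ as under $\hat P$, and

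$$\mathrm{KL}(\hat P\|\hat Q)\le\frac{(\beta'-\beta)^2}{\beta^2\beta'}\sum_if_i\,e_i(U_i). \tag{7}$$

**Proof:** The factors $1-\lambda_i'=(s_{i+1}+\beta')/(s_i+\beta')$ telescope. This gives $Q(\mathbf 0)=\beta'/(1+\beta')$ and $Q(F=i)=f_i/(1+\beta')$, which proves the first two claims.

It follows that $\hat P$ and $\hat Q$ give $v_i$ the same conditional distribution when all its predecessors are normal. They also do so when $v_{U_i}\ne\mathbf 0$. By the chain rule,

$$\mathrm{KL}(\hat P\|\hat Q)=\sum_ie_i(U_i)\,\mathrm{kl}(\lambda_i,\lambda_i'),$$

where kl is the divergence between Bernoulli distributions. If $f_i=0$, then $\lambda_i=\lambda_i'=0$. Otherwise, by Eq. (3),

$$\mathrm{kl}(\lambda_i,\lambda_i')\le\frac{(\lambda_i-\lambda_i')^2}{\lambda_i'(1-\lambda_i')}=\frac{f_i(\beta'-\beta)^2}{(s_i+\beta)^2(s_{i+1}+\beta')}\le\frac{f_i(\beta'-\beta)^2}{\beta^2\beta'}.\qquad\square$$

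When $p_\emptyset\ge1/2$ and the sets $U_i$ attain the minima defining $e_i$, the sum in (7) is exactly $\kappa(P)$. If it is zero, then every positive null ratio fits the same non-null distribution, using at most $d$ additional parents per node.

**Theorem 3:** For each $d\ge1$ there is $c_d>0$ with the following property. Let $n\ge20d+9$, $\gamma\le c_d$, $\kappa\le1/4$ and $\delta\le1/8$.

(a) Suppose a method is correct with probability at least $1-\delta$ for all binary networks that have gap at least $\gamma$ and satisfy the condition of Lemma 1(a). Then it needs $N\ge c_d\ln(n/\delta)/\gamma$, even if it is told $p_\emptyset$.

(b) A method that sees only $\hat\Gamma$ and is correct with probability at least $1-\delta$ for all binary networks in $\mathcal N(\gamma,\kappa)$ needs

$$N\ge c_d\left(\frac{\ln n}\gamma+\frac{\ln(1/\delta)}{\kappa\gamma}\right).$$

The proof is in the appendix. Theorems 2 and 3(b) together establish (1). A method that is told $p_\emptyset$ can put the null cases back. Hence part (a) shows that, under the condition of Lemma 1(a), non-null data are as good as ideal data with the same number of non-null cases, up to a constant factor in the worst case.

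## 5 Conclusions

We have shown that excluding null cases makes false links in K2 eventually certain, and that a fixed approximate correction does not prevent them. The true structure can nevertheless be constructed in polynomial time without knowing the roots or the null probability. For fixed $d$ and $r$, the optimal number of cases is given by (1).

Several questions remain. Our method needs the node order, as do the methods of [11], and we have not determined the best dependence on $d$ and $r$. The lower bounds use networks in which a non-root can be abnormal while its parents are normal, so the noisy-or subclass may require fewer cases. We have not treated data that are both noisy and non-null, and the method has not been tested experimentally.

## Appendix

### 1. Proof of Lemma 2.

Let $o_i$ be the probability that $i$ is open in $X$ and $J(X)\ge i$. This event depends only on $X_1,\dots,X_{i-1}$. It implies that these values are not all normal and that $X_{\pi_i}=\mathbf 0$. Conditional on it, $X_i$ is therefore abnormal with probability $\lambda_i$. Hence

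$$a_i:=\Pr(J=i)=o_i\lambda_i,\qquad\Pr(i\text{ is open},\ J>i)=o_i(1-\lambda_i).$$

Put $a=\sum_ia_i$, and note that $a_i=0$ for $i<m$. Denote the three indicators in Eq. (5) by $I_1,I_2,I_3$. By independence and Eq. (3),

$$EI_1=\sum_io_i(1-\lambda_i)f_i=\sum_ia_i(s_{i+1}+\beta),\qquad EI_2=\sum_ia_is_{i+1},\qquad EI_3=a.$$

So $EZ=a(\beta-b)$. Since $Z^2\le2(I_1+I_2)+2b^2I_3$ and $s_{m+1}\le21b$,

$$E[Z^2]\le2a(42b+\beta+b^2)\le84\,a\,(b+\beta)(1+b). \tag{8}$$

To bound $a$ from below, consider

$$W=\sum_{i\ge m}(s_i+\beta)\,\mathbf 1\{i\text{ is open in }X,\ X_i\ne0\}.$$

By Eqs. (3) and (4), $EW=\sum_{i\ge m}f_ie_i(U_i)\ge\kappa s_m$. If $J=\infty$, then $W=0$. The event $J=j$ depends only on $X_1,\dots,X_j$. Given this event, each $i>j$ is both open and abnormal with probability at most $\lambda_i$. Therefore

$$E[W\mid J=j]\le s_j+\beta+\sum_{i>j}\lambda_i(s_i+\beta)=s_j+\beta+s_{j+1}\le2s_m+\beta.$$

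It follows that $\kappa s_m\le a(2s_m+\beta)$. Admissibility gives $\beta/s_m\le\max(1,\beta)$, so

$$a\ge\frac{\kappa}{3(1+\beta)}. \tag{9}$$

Finally, $(\beta-b)^2\ge(\sqrt\beta-\sqrt b)^2(\beta+b)$. Combining this with (8) and (9),

$$\frac{(EZ)^2}{E[Z^2]}\ge\frac\kappa{252}\cdot\frac{(\sqrt\beta-\sqrt b)^2}{(1+\beta)(1+b)}=\frac\kappa{252}\sin^2(\theta-\psi).\qquad\square$$

### 2. Proof of Lemma 3.

Only the corner entry of $B=B_{\mathbf 0}$ depends on $b$. This entry is $z=\sqrt{b+c}$ for a constant $c\ge0$, and the squares of the other entries sum to at most one. Regard $B$ as a function of $z$, and let $\phi(z)=(\|B\|^2-\sigma(B)^2)^{1/2}$ be its distance from the matrices of rank at most one. Both $\phi$ and $\sigma$ are 1-Lipschitz in $z$, so both are differentiable almost everywhere.

Fix $z>0$ at which both are differentiable. If $\phi(z)=0$, then $z$ is a minimum and $\phi'(z)=0$. Otherwise, let $u,w$ be unit singular vectors for $\sigma$, and put $H=B-\sigma uw^{\mathsf T}$. We have $u^{\mathsf T}B(z')w\le\sigma(z')$ for all $z'$, with equality at $z$. Hence $\sigma'(z)=u_0w_0$, and

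$$\phi\phi'=z-\sigma u_0w_0=H_{00}.$$

Now $\|H\|=\phi$ and $H=(I-uu^{\mathsf T})H(I-ww^{\mathsf T})$, so

$$|H_{00}|\le\phi\sqrt{(1-u_0^2)(1-w_0^2)}.$$

The rows of $B$ other than row 0 have total squared norm at most one. Thus $\sigma u=Bw$ gives $\sigma^2(1-u_0^2)\le1$. In the same way, $\sigma^2(1-w_0^2)\le1$. Since $\sigma\ge z$, we obtain almost everywhere

$$|\phi'(z)|\le\min(1,z^{-2})\le\frac2{1+z^2}.$$

By integration, $\phi$ changes by at most $2|\arctan\sqrt{b+c}-\arctan\sqrt{b'+c}|$ between $b$ and $b'$. The function $\arctan\sqrt x$ is increasing and concave, so this quantity is largest at $c=0$. Finally, $D=\sqrt{\phi^2+\text{const}}$ changes by no more than $\phi$ does. □

### 3. Proof of Theorem 2.

We use Theorem I.3 of Agrawal [1]. If $\tilde p$ is the empirical distribution of $N_1$ independent draws from a distribution $p$ on $q$ points, then

$$Ee^{x\,\mathrm{KL}(\tilde p\|p)}\le(1-x/N_1)^{-(q-1)}\qquad(0\le x<N_1).$$

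Take $x=N_1/2$ and use $\|\sqrt{\tilde p}-\sqrt p\|^2\le\mathrm{KL}(\tilde p\|p)$. Markov's inequality gives

$$\Pr\left(\|\sqrt{\tilde p}-\sqrt p\|>\eta\right)\le2^qe^{-N_1\eta^2/2}.$$

Apply this, with $N_1=\lceil N/2\rceil$, to every marginal of at most $2d+1$ variables and to every indicator of $F\ge m$. There are at most $2n^{2d+1}$ such distributions, each on at most $r^{2d+1}$ points. Also $\eta\ge\pi\sqrt\gamma/62$. So under (6), with probability at least $1-\delta/2$, all these errors are at most $\eta$. Fix a first half of the database for which this holds. In particular, $|\sqrt{\tilde s_m}-\sqrt{s_m}|\le\eta$ for all $m$.

Let $k^*=\lfloor\theta/\eta\rfloor\in\{0,\dots,L-1\}$.

*Candidates near $k^*$ are correct.* Adding the same mass to corresponding cells of two tables does not increase the distance between their square roots. Since $D$ is the distance to a fixed set, Lemma 3 gives

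$$|D_{\tilde\mu_k}(i,S,T)-D_{\mu_\beta}(i,S,T)|\le\eta+2|k\eta-\theta|$$

whenever $|S|,|T|\le d$. If $|k-k^*|\le3$, the right side is at most $9\eta\le9\pi\sqrt\gamma/60<\sqrt\gamma/2$. Every $S\supseteq\pi_i$ of size at most $d$ then passes the test in Step 1, because $D_{\mu_\beta}(i,S,T)=0$ for all $T$. Every other $S$ fails with $T=\pi_i$. Thus $\pi_i^k=\pi_i$ for all $i$.

*Lemma 2 applies to every comparison involving $k^*$.* Let $k^*\in\{k,l\}$ and $h=l-k\ge4$. The sets $U_i$ satisfy the hypothesis because $\pi_i^{k^*}=\pi_i$. We have $\psi\ge2\eta$ and $\theta<(l+1)\eta\le2.5\psi$. Hence

$$\sqrt{\min(1,\beta)}=\min(1,\tan\theta)\le4\theta/\pi<3.5\psi.$$

Either $m=1$, or $\sqrt{s_m}\ge4\psi-\eta\ge3.5\psi$. In both cases $m$ is admissible. By the choice of $m$, we also have $\sqrt{s_{m+1}}\le4\psi+\eta\le4.5\psi$. So $s_{m+1}\le21\psi^2\le21b$.

*Candidate $k^*$ wins all its comparisons.* The angle $\theta$ lies on the same side of $\psi$ as $k^*\eta$, and $|\theta-\psi|\ge(h/2-1)\eta\ge h\eta/4$. So the sign of $EZ$ favors $k^*$, and

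$$|\sin(\theta-\psi)|\ge\frac2\pi\cdot\frac{h\eta}4=\frac h{4L}.$$

The blocks are independent of the first half of the database. By Lemma 2 and Chebyshev's inequality, a block sum fails to have the sign of $EZ$ with probability at most $4032L^2/(M\kappa h^2)$. Under (6), $M\ge4032L^2/\kappa$, so this is at most $h^{-2}$.

Candidate $k^*$ can lose only if at least half of the $t$ blocks fail, which has probability at most $2^th^{-t}$. There are at most two opponents at each distance $h$. The probability of any loss is therefore at most

$$2\sum_{h\ge4}(2/h)^t\le2^{5-t}\sum_{h\ge4}h^{-2}\le11\cdot2^{-t}\le\delta/2.$$

If $k^*$ loses no comparison, Step 3 has a candidate to select, and every candidate with $|k-k^*|\ge4$ has lost. The selected $k$ thus satisfies $|k-k^*|\le3$ and has the true structure. Since $p_\emptyset=\sin^2\theta$, we also get $|\sin^2(k\eta)-p_\emptyset|\le4\eta\le\sqrt\gamma/4$.

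For fixed $d$ and $r$, the marginal tables take $O(Nn^{2d+1})$ operations, Step 1 takes $O(Ln^{2d+1})$, and Step 2 takes $O(L^2Nn)$. This gives the stated running time. □

### 4. Proof of Theorem 3.

Below, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Put $\rho=1/(80d+20)$.

We use two standard testing bounds [14]. Suppose that $k$ distributions have divergences at most $\varepsilon$ from the first of them, and that $N$ draws identify each one with error probability at most $\delta$. Fano's inequality and the Bretagnolle–Huber inequality give, for $k\ge2$,

$$N\varepsilon\ge(1-\delta)\ln k-\ln2,\qquad N\varepsilon\ge\ln\frac1{4\delta}. \tag{10}$$

We also need a lower bound on the gap. Let a binary $v_i$ have a single binary parent $v_j$, with $P(v_i=1\mid v_j=y)=q_y$. Let $j\notin S$ and put $m_y=P(v_S=x,v_j=y)$ for some $x$. The smaller squared singular value of a $2\times2$ matrix $B$ is at least $(\det B)^2/\|B\|^2$. Moreover, $\sqrt{q_1(1-q_0)}+\sqrt{q_0(1-q_1)}\le1$ by the Cauchy–Schwarz inequality. Hence

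$$D_{\mu_\beta}(i,S,\{j\})^2\ge D_P(i,S,\{j\})^2\ge m_0m_1\left(\sqrt{q_1(1-q_0)}-\sqrt{q_0(1-q_1)}\right)^2\ge m_0m_1(q_1-q_0)^2. \tag{11}$$

*Part (a).* Take $\ell=20d+4$ roots with prior $\rho$. Follow them by $k=n-\ell-1\ge4$ middle nodes, each with the single parent $v_\ell$. A middle node is normal if $v_\ell=0$ and is a fair coin if $v_\ell=1$. For each middle node $v_j$, let $P_j$ be the network in which $v_n$ has the single parent $v_j$, with $q_0=\rho$ and $q_1=\rho+\tau$. Here $0<\tau\le1/2$.

All these networks have the same null probability $(1-\rho)^{\ell+1}\in[3/4,4/5]$. Each variable is abnormal with probability at most $2\rho$ under $P_j$, and hence at most $10\rho=1/(8d+2)$ under $\hat P_j$. So the condition of Lemma 1(a) holds.

In (11), let $x$ set $v_\ell=1$ if $\ell\in S$, and set all other members of $S$ to 0. For every non-root, both $m_0$ and $m_1$ are then at least $\rho2^{-d-1}$. Thus $\gamma(P_j)\ge c\tau^2$. For small $\gamma$, we may choose $\tau^2=C\gamma$ to make the gap at least $\gamma$.

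The networks differ only in the table of $v_n$ and agree on the null case. Therefore

$$\mathrm{KL}(\hat P_j\|\hat P_{j'})=\frac{\mathrm{KL}(P_j\|P_{j'})}{1-p_\emptyset}\le C\gamma.$$

Their structures are distinct, and $\ln k\ge c\ln n$. Since $k\ge4$ and $\delta\le1/8$, the two bounds in (10) give $N\ge c\ln(n/\delta)/\gamma$.

*Part (b).* By Lemma 1(a), the networks above belong to $\mathcal N(\gamma,\kappa)$. This proves the claim when $\kappa>\rho^2/3$, and it supplies the first term in all cases.

Suppose then that $\kappa\le\rho^2/3$, and put $\xi=3\kappa/\rho\le\rho$. Let $P$ have no links. Its first $d+1$ nodes have prior $\xi$, the next two have prior $\rho$, and the remaining nodes are always normal. Then $1-p_\emptyset\ge\rho$, $3\le\beta\le1/\rho$, and the gap is infinite.

Apply Lemma 4 with $\beta'=\beta+\tau$, where $0<\tau\le1$. Take $U_{d+3}=\{d+2\}$ and all other $U_i$ empty. By Eq. (3), $\tfrac34\lambda_i\le\lambda_i'\le\lambda_i$. The resulting network $Q$ has a single link, for which

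$$q_1-q_0=\rho-\lambda'_{d+3}=\frac{\rho\tau}{s_{d+3}+\beta+\tau}\ge c\tau.$$

With $x=\mathbf 0$ in (11), we have $m_0\ge3/4$ and $m_1\ge\rho/2$. So $\gamma(Q)\ge c\tau^2$, which is at least $\gamma$ for a choice $\tau^2=C\gamma$.

In both networks the null ratio exceeds one, and $f_{d+2}\ge3\rho/4$. Any set of at most $d$ predecessors of $v_{d+2}$ misses one of the first $d+1$ roots. That root is the only abnormal one among them with probability at least $\xi/2$. Hence $e_{d+2}\ge\xi/2$, and both recapture indices are at least $3\rho\xi/8\ge\kappa$.

Thus $P$ and $Q$ belong to $\mathcal N(\gamma,\kappa)$ and have different structures. For $i\le d+3$, the event defining $e_i(U_i)$ implies $F\le d+1$. For $i>d+3$, we have $f_i=0$. Therefore

$$\sum_if_ie_i(U_i)\le\hat P(F\le d+1)\le\frac{(d+1)\xi}\rho\le C\kappa.$$

By (7), $\mathrm{KL}(\hat P\|\hat Q)\le C\kappa\gamma$. The second bound in (10) gives $N\ge c\ln(1/\delta)/(\kappa\gamma)$. Together with part (a), this proves the theorem. □
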